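# A Quasi-Newton Method for Exact Consensus Optimization That Pays Only for Noncommuting Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose the quantized-curvature quasi-Newton (QC-QN) method, in which nodes exchange only vectors and still correct for ill-conditioning. Consider $n$ nodes on a graph of diameter $D$, holding quadratic costs in $p$ variables with condition number $\kappa$. If the local Hessians commute, in a basis that no node needs to know, QC-QN reaches accuracy $\varepsilon$ with probability $0.99$ in $O(D\log\kappa\,\log(p\log\kappa)\log(1/\varepsilon))$ exchanges. The published bounds we know of for this class grow polynomially in one of $\kappa$, $p$ and $n$. For arbitrary Hessians the cost is $\tilde O(D(r+1))$, where $r$ is the least total rank of a perturbation that makes them commute. For large $\kappa$ this is optimal among span methods on every graph, up to logarithms, and a nearly logarithmic dependence on $p$ is unavoidable. The polylogarithmic bound extends to all smooth strongly convex costs that are separable in a common unknown orthonormal basis.

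## I. Introduction

In consensus optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. Local computation is usually cheaper than communication. In particular, a node can afford to study its own $p\times p$ Hessian long before it can afford to transmit it.

Exact first order methods such as EXTRA [2] slow down as the condition number $\kappa$ grows, and several methods use local curvature to counter this. ESOM [3] uses local Hessians in its primal step. The PD-QN method of Eisen, Mokhtari and Ribeiro [1], which is our starting point, uses quasi-Newton matrices in both the primal and the dual step, as does the later method of [4]. These methods send only vectors and perform well in experiments. Their guarantees, however, are linear rates that still deteriorate with conditioning.

Some deterioration is unavoidable, since methods of this kind need order $\sqrt\kappa$ exchanges in the worst case [5], [6]. There are two standard ways around this bound. One assumes that the local Hessians are close to each other. The other spends order $p$ exchanges to learn the aggregate Hessian. The quadratic benchmark of [1] suggests a third, because its Hessians are far apart but commute. This raises the question of whether disagreement about eigenvalues costs any communication, or only disagreement about eigenvectors.

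We show that disagreement about eigenvalues costs only logarithmic factors, and that each unit of rank separating the Hessians from a commuting family costs a polylogarithmic number of network sums. In our method, each node randomly rounds the eigenvalues of its own Hessian to a grid. A sum of commuting matrices with integer spectra has an integer spectrum, and on a short range of integers a polynomial of low degree can equal a step function exactly. The network can therefore apply exact spectral projectors of a matrix that none of its nodes holds. These projectors give the initial matrix of a quasi-Newton method, whose secant updates correct the remaining directions.

We first state the problem and review earlier work (Section II). We then derive QC-QN (Section III) and establish its rate, with two extensions to nonquadratic costs (Section IV). Lower bounds and a discussion of limitations follow (Section V).

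## II. Problem Formulation

Consider a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and all nodes seek

$$x^*=\arg\min_x F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$ and $\kappa:=L/\mu\ge2$. The nodes know $n$, $\mu$ and $L$.

For $0<\varepsilon\le1/2$, a point $x$ is an *$\varepsilon$-solution* if $F(x)-F(x^*)\le\varepsilon\,(F(0)-F(x^*))$. In one *exchange*, each node may send one vector in $\mathbb R^p$ to each neighbor. In a *sum*, each node contributes a vector and all nodes learn the total. A sum takes at most $2D$ exchanges along a breadth-first spanning tree, which we take as given. Arithmetic is exact, and Remark 2 discusses precision and gossip.

### A. Quadratic costs and their defect

Our main results concern

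$$f_i(x)=\tfrac12x^TA_ix-b_i^Tx .\tag{2}$$

This is also the problem of computing one Newton step for (1).

**Definition 1.** The *defect* of $A_1,\dots,A_n$ is

$$r:=\min\Big\{\sum_{i=1}^n\operatorname{rank}(A_i-C_i)\ :\ C_i=C_i^T,\ \ C_iC_j=C_jC_i\ \text{ for all } i,j\Big\}.$$

The nodes know neither $r$ nor the $C_i$, and the norms $\|A_i-C_i\|$ are unrestricted. The defect is zero for the benchmark of [1], for any common rotation of it, and for covariance matrices with common principal components [15]. Adding a rank-one term at one node raises it by at most one.

**Remark 1.** Suppose $r=0$. If the common eigenbasis is public, the nodes can average their eigenvalues. If some $A_i$ has $p$ distinct eigenvalues, then node $i$ knows the basis, and one product with a generic vector reveals the aggregate Hessian to it. Neither shortcut is available in general. When eigenvalues repeat, as they do in the benchmark of [1] for large $p$, each node sees only a few large eigenspaces. Describing one of them can take order $p^2$ numbers.

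### B. Related Work

Table I lists bounds for (2) when sums are computed on a tree, omitting logarithmic factors.

**Table I. Exchanges for quadratic consensus optimization**

| Method | Requirement | Exchanges |
|---|---|---|
| Accelerated gradient [6] | none | $D\sqrt\kappa$ |
| Statistical preconditioning [7]–[9] | Hessians within $\delta$ in norm | $D\sqrt{1+\delta/\mu}$ |
| Transmitting Hessians | none | $D+p$ |
| Exponential sums [14] | $r=0$ | $n$ |
| **QC-QN** | **none** | $D(r+1)$ |

The first class of methods makes no use of commutation. All of $\kappa$, $\delta/\mu$ and $p$ can be large when $r=0$, so the first three rows do not improve in that case. Recent secant corrections [10] also build on similarity, and the preconditioners of [11] cost order $p^2$ bits. Algorithms that only multiply by the aggregate Hessian need order $\sqrt\kappa$ products [12]. Commutation cannot help them, because every matrix is an average of identical copies of itself.

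The second class comes from numerical linear algebra. For two commuting matrices, the alternating direction method [13] has logarithmic dependence on $\kappa$. For $n$ matrices, the inverse of their sum is approximated by a short combination of products $\prod_i e^{-tA_i}$ [14]. Each product must visit the nodes one after another, even on a complete graph.

Our construction borrows from probabilistic polynomials [16], [17], especially the combination of sampling with exact interpolation in [18]. The resulting matrix has the form of a multilevel preconditioner [24]. Lemma 2 is a standard displacement-rank estimate [19], which we prove for completeness, and our treatment of outlying eigenvalues follows [20]. The lower bounds adapt the chain of [5], [6] and the approximate degree bound for OR [22]. We are not aware of an earlier use of probabilistic polynomials to precondition a distributed problem.

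**Notation remark.** A bar denotes an average over nodes, as in $\bar A$. We write $\|v\|_A^2=v^TAv$, so that $F(x)-F(x^*)=\frac12\|x-x^*\|_{\bar A}^2$ for (2). Scalar functions act on symmetric matrices through their eigenvalues. Thus $\mathbf 1[A\ge0]$ projects onto the eigenvectors with nonnegative eigenvalues. The failure probability is $\beta\in(0,1)$, and $\ell:=\log(2np\kappa/\beta)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of $\ell$ and $\log(1/\varepsilon)$.

## III. Quantized-Curvature Quasi-Newton (QC-QN) Method

The method uses the parameters

$$J=\lceil\log_2\kappa\rceil,\qquad m=\lceil35\ln(4pJ/\beta)\rceil,\qquad K=7m .\tag{3}$$

### A. Curvature quantization

For each level $j=1,\dots,J$, set the grid size $\rho_j=nL/(m2^j)$. Node $i$ draws independent uniform variables $\xi_{ij}\in[0,1)$, once for the whole run. Define

$$N_{ij}=\min\big\{\lfloor A_i/\rho_j+\xi_{ij}I\rfloor,\,K\big\}=\sum_{u=1}^K\mathbf 1\big[A_i/\rho_j+(\xi_{ij}-u)I\ge0\big],\qquad N_j=\sum_{i=1}^nN_{ij}.\tag{4}$$

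Node $i$ can recover $A_i$ from $p+1$ local gradients and obtain all the $N_{ij}$ from one eigendecomposition. No node forms $N_j$. If all nodes hold a vector $v$, one sum gives them $N_jv$.

### B. Inverse Hessian approximation

Let $\varphi$ be the polynomial of degree at most $K$ with

$$\varphi(u)=1\quad(u=0,\dots,2m),\qquad \varphi(u)=0\quad(u=2m+1,\dots,K).\tag{5}$$

Define

$$G_J=2^JI,\qquad G_{j-1}=2^{j-1}I+\varphi(N_j)\,G_j\,\varphi(N_j),\qquad H=G_0/L.\tag{6}$$

For all data, $H$ is symmetric and $H\succeq I/L$. In the commuting case, $\varphi(N_j)$ removes the directions whose curvature is of order $L2^{-j}$. It can be very large on directions of higher curvature, but an earlier level has already set those exactly to zero. Algorithm 1 applies $H$ with $2KJ$ sums, evaluating $\varphi$ by Horner's rule.

**Algorithm 1: computation of $Hv$**

1. Set $v_0=v$. For $j=1,\dots,J$, compute $v_j=\varphi(N_j)v_{j-1}$.
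2. Set $w_J=2^Jv_J$. For $j=J,\dots,1$, compute $w_{j-1}=2^{j-1}v_{j-1}+\varphi(N_j)w_j$.
3. Return $w_0/L$.

### C. QC-QN Summary

QC-QN is BFGS with exact line search and initial inverse Hessian $H$. On quadratics its iterates coincide with those of preconditioned conjugate gradients [21], and we state it in that form. All nodes hold the same vectors, so inner products are local.

**Algorithm 2: QC-QN**

1. Form the $N_{ij}$. Set $x_0=0$, $g_0=-\bar b$, $z_0=Hg_0$ and $d_0=-z_0$.
2. For $t=0,1,\dots$, while $g_t\ne0$:
   - Compute $\bar Ad_t$ with one sum, and set $\alpha_t=g_t^Tz_t/d_t^T\bar Ad_t$.
   - Set $x_{t+1}=x_t+\alpha_td_t$ and $g_{t+1}=g_t+\alpha_t\bar Ad_t$.
   - Compute $z_{t+1}=Hg_{t+1}$ with Algorithm 1.
   - Set $d_{t+1}=-z_{t+1}+(g_{t+1}^Tz_{t+1}/g_t^Tz_t)\,d_t$.

## IV. Convergence Analysis

We first bound the eigenvalues of $H\bar A$ in the commuting case.

**Lemma 1.** *Suppose that the $A_i$ commute and $\mu I\preceq A_i\preceq LI$. With probability at least $1-\beta/2$,*

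$$\tfrac45\bar A^{-1}\preceq H\preceq\tfrac{16}3\bar A^{-1}.$$

*Proof.* All matrices in (4) and (6) are diagonal in a common eigenbasis of the $A_i$. Fix one basis vector, with eigenvalues $a_1,\dots,a_n$ and mean $\bar a$. Put

$$\nu_j=\sum_i\lfloor a_i/\rho_j+\xi_{ij}\rfloor\quad(1\le j\le J),\qquad \tau_j=m2^j\bar a/L\quad(0\le j\le J).$$

The integer $\nu_j$ is a constant plus a sum of independent Bernoulli variables. It has mean $\tau_j$ and variance at most $\tau_j$. With $M=\max\{\tau_j,m\}$, Bernstein's inequality gives

$$\Pr\big(|\nu_j-\tau_j|>M/4\big)\le2\exp\Big(-\frac{M^2/16}{2M+M/6}\Big)\le2e^{-m/35}\le\frac\beta{2pJ}.$$

Hence, with probability at least $1-\beta/2$, all basis vectors and levels satisfy

$$|\nu_j-\tau_j|\le\tfrac14\max\{\tau_j,m\}.\tag{7}$$

Assume (7). Let $s\in\{0,\dots,J\}$ be the largest index with $\nu_1,\dots,\nu_s\le2m$. Then $\tau_s\le8m/3$, by (7) if $s\ge1$ and by $\tau_0\le m$ otherwise.

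If $s=J$, then $\tau_s\ge m$. If $s<J$, then $\tau_{s+1}\le16m/3$, and (7) gives

$$2m<\nu_{s+1}\le\tfrac54\max\{\tau_{s+1},m\}\le K.$$

This forces $\tau_{s+1}>8m/5$. In both cases $4m/5\le\tau_s\le8m/3$.

Whenever $\nu_j\le K$, the cap in (4) has no effect and the eigenvalue of $N_j$ is $\nu_j$. So $\varphi(N_j)$ has eigenvalue $1$ for $j\le s$, and eigenvalue $0$ for $j=s+1$ if that level exists. By (6), the eigenvalue of $H$ is $(2^{s+1}-1)/L$. Its product with $\bar a$ lies in $[\tau_s/m,\,2\tau_s/m]\subseteq[4/5,\,16/3]$. ∎

Rounding does not preserve the rank of a perturbation. The next lemma shows that it does so approximately, with a cost logarithmic in the accuracy.

**Lemma 2.** *Let $A$ and $C$ be symmetric with $\operatorname{rank}(A-C)\le\varrho$. Suppose that all eigenvalues of $A$ have modulus in $[\gamma,\Lambda]$, where $\gamma>0$. For every integer $q\ge1$,*

$$\mathbf 1[A\ge0]-\mathbf 1[C\ge0]=Z+E,\qquad\operatorname{rank}Z\le2\varrho q\log_2(2\Lambda/\gamma),\qquad\|E\|\le2\cdot3^{-q}.$$

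*Proof.* See Appendix A. ∎

**Lemma 3.** *Suppose that $\mu I\preceq A_i\preceq LI$ and that the defect is $r$. With probability at least $1-\beta$, all but $O(r\ell^7)$ eigenvalues of $H\bar A$ lie in $[2/5,\,8]$.*

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 1.** *Consider the costs (2) under Assumption 1, with defect $r$. With probability at least $1-\beta$, simultaneously for all $b_i$ and all $\varepsilon$, QC-QN gives every node an $\varepsilon$-solution within*

$$\min\big\{p,\ O(r\ell^8+\log(1/\varepsilon))\big\}$$

*iterations. The number of exchanges is*

$$O\Big(D\log\kappa\,\log\frac{4pJ}\beta\,\log\frac1\varepsilon\ +\ Dr\ell^{10}\Big).\tag{8}$$

*Proof.* By the optimality property of conjugate gradients, every polynomial $Q$ of degree at most $t$ with $Q(0)=1$ satisfies

$$\|x_t-x^*\|_{\bar A}\le\max_{z\in\operatorname{spec}(H\bar A)}|Q(z)|\,\|x^*\|_{\bar A}.$$

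In particular, $p$ iterations suffice. All eigenvalues of $H\bar A$ are at least $1/\kappa$, because $H\succeq I/L$. On the event of Lemma 3, let $\lambda_1,\dots,\lambda_k$ be those outside $[2/5,8]$, and take

$$Q(z)=(1-z/8)^{t-k}\prod_{l=1}^k(1-z/\lambda_l).$$

This polynomial vanishes at each $\lambda_l$. On $[2/5,8]$ its modulus is at most $0.95^{t-k}(8\kappa)^k$. Therefore $t=O(k\log\kappa+\log(1/\varepsilon))$ iterations suffice, where $k=O(r\ell^7)$. The initialization and each iteration use $2KJ+1$ sums, which gives (8). ∎

For $r=0$, the bound depends on the network only through its diameter. Since every algorithm needs $D$ exchanges in the worst case, it is then optimal among all algorithms up to logarithms.

Theorem 1 extends to general costs when each node holds a fixed matrix $B_i$ that models its curvature, such as a local Hessian or a quasi-Newton matrix.

**Corollary 1.** *Let the matrices $B_i$ have defect $r$ and satisfy $\mu I\preceq B_i\preceq LI$. Suppose that $\psi\bar B\preceq\nabla^2F(x)\preceq\Psi\bar B$ for all $x$, with known $\psi,\Psi>0$. With probability at least $1-\beta$, an $\varepsilon$-solution is found in*

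$$O\Big(D\sqrt{\Psi/\psi}\,\big(r\ell^{10}+\ell^2\log(2\Psi/\psi)\big)\log(1/\varepsilon)\Big)$$

*exchanges.*

*Proof.* See Appendix C. ∎

Separable costs need no such model, even if their curvature varies over the whole range $[\mu,L]$.

**Theorem 2.** *Let Assumption 1 hold, and let $f_i(x)=\sum_{k=1}^ph_{ik}(u_k^Tx)$ for an orthonormal basis $u_1,\dots,u_p$ that is not given to the nodes. Allow each node unrestricted computation on its own cost. With probability at least $1-\beta$, all nodes obtain an $\varepsilon$-solution in*

$$O\Big(D\log\kappa\,\log\frac{4pJ}\beta\,\log\frac\kappa\varepsilon\Big)$$

*exchanges.*

*Proof.* See Appendix D. ∎

**Remark 2.** For quadratics with $r=0$, neither exact sums nor a tree is essential. By Lemma 1, the iteration $x\leftarrow x-\frac3{16}H\nabla F(x)$ contracts the error by $0.85$. Scale so that $L=1$. For fixed $\xi_{ij}$, a run of this iteration consists of $T=O(\ell^2\log(1/\varepsilon))$ sums, separated by local affine maps with Lipschitz constant $e^{O(\ell)}$. (Appendix B bounds the coefficients of $\varphi$.) An error $\eta\le1$ in each sum, relative to the size of its inputs, thus changes the output by at most $\eta e^{O(\ell T)}\max_i\|b_i\|$. Sums accurate to $O(\ell T)$ digits make this at most $\varepsilon\max_i\|b_i\|$. Accelerated gossip [6] provides them in $O(\sqrt\chi\,\ell T)$ exchanges each, where $1/\chi$ is the normalized spectral gap.

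## V. Lower Bounds

We use a span model in the spirit of [5], [6]. For the costs (2), let $V_i(0)$ be the smallest $A_i$-invariant subspace containing $b_i$. Let $V_i(t+1)$ be the smallest $A_i$-invariant subspace containing $V_i(t)$ and $V_j(t)$ for all neighbors $j$. A *span method* is one whose output at node $i$ after $T$ exchanges lies in $V_i(T)$.

This allows any function of a local Hessian, any number of vectors per message, and coefficients that are random or depend on all the data. It includes QC-QN. It also includes EXTRA, ESOM and PD-QN when they start from zero with scalar initial matrices.

**Theorem 3.** *Fix any connected graph with $n$ nodes and diameter $D$. Consider span methods that give every node a $1/100$-solution of (2) under Assumption 1.*

*(a) If $p\ge r+1$ and $\kappa\ge4n(r+1)^2$, some instance with defect at most $r$ requires $D(r+1)/6$ exchanges.*

*(b) Let $k\ge1$ be an integer and $N=6k^2+1$. If $n\ge N$, $\kappa\ge2N+1$ and $p>(N+1)^k$, some instance with defect zero requires $k$ exchanges. Thus commuting instances require*

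$$\Omega\Big(\min\Big\{\sqrt n,\ \sqrt\kappa,\ \frac{\log p}{\log\log p}\Big\}\Big)$$

*exchanges.*

*Proof.* See Appendix E. ∎

### A. Discussion

Theorems 1 and 3(a) show that, for large $\kappa$, the complexity of span methods is $D(r+1)$ up to logarithms. The instance in part (a) is built from two orthogonal projectors. By Jordan's lemma, its Hessians are simultaneously block diagonal with blocks of size at most two. The polylogarithmic bound therefore does not extend from common eigenvectors to common invariant planes.

Part (b) shows that no span method has a polylogarithmic bound independent of the dimension. Its proof also explains the role of randomness. Consider a linear scheme whose local steps are preset functions of $A_i$, such as ESOM or ADMM with a preset penalty schedule. It applies one fixed polynomial to all the scalar instances of Appendix E. Such a scheme therefore needs $\Omega(\min\{\sqrt n,\sqrt\kappa\})$ exchanges in the worst case even for $p=1$.

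The results have limits. Optimality for $r>0$ is proved only for span methods. The power of $\ell$ in (8) is large, and Algorithm 1 relies on cancellations that call for extended precision. We make no claim about practical performance.

## VI. Conclusion

We studied when local curvature can remove ill-conditioning from consensus optimization without being transmitted. For commuting Hessians and for separable costs in an unknown basis, a polylogarithmic number of sums suffices. For general quadratics, the cost is governed by the rank distance to a commuting family. Our analysis does not cover unknown full-rank perturbations of small norm. We leave open whether Hessians within $\delta$ of a commuting family admit $\tilde O(D\sqrt{1+\delta/\mu})$ exchanges.

## Appendix A. Proof of Lemma 2

Write $P=\mathbf 1[A\ge0]$ and $Q=\mathbf 1[C\ge0]$, so that $P-Q=P(I-Q)-(I-P)Q$. View $X=P(I-Q)$ as a map from the range of $I-Q$ to the range of $P$. Let $C_-$ and $A_+$ be the restrictions of $C$ and $A$ to these spaces. Then $C_-\preceq0$, the spectrum of $A_+$ lies in $[\gamma,\Lambda]$, and $\|X\|\le1$. Moreover, $A_+X-XC_-=P(A-C)(I-Q)$ has rank at most $\varrho$.

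For $s>0$ define

$$X'=(A_+-sI)(A_++sI)^{-1}X\,(C_-+sI)(C_--sI)^{-1}.$$

Expanding gives

$$X-X'=-2s\,(A_++sI)^{-1}(A_+X-XC_-)(C_--sI)^{-1},$$

which has rank at most $\varrho$. The factors around $X$ commute with $A_+$ and $C_-$, respectively. Hence $A_+X'-X'C_-$ again has rank at most $\varrho$, and the step can be repeated.

Apply it $q$ times for each $s=\gamma2^l$ with $0\le l\le\lfloor\log_2(\Lambda/\gamma)\rfloor$. The total change has rank at most $\varrho q\log_2(2\Lambda/\gamma)$. All left and right factors are contractions. Each eigenvalue $a$ of $A_+$ lies in $[s,2s]$ for one of these shifts, where $|a-s|/(a+s)\le1/3$. The remaining matrix therefore has norm at most $3^{-q}$.

The same argument applies to $(I-P)Q$, using the restrictions of $-A$ and $-C$. ∎

## Appendix B. Proof of Lemma 3

*Reference matrices.* Choose commuting $C_i$ attaining the defect. The form $A_i-C_i$ is positive definite on the span of the eigenvectors of $C_i$ with eigenvalue below $\mu$. It is negative definite on the span of those with eigenvalue above $L$. So at most $\operatorname{rank}(A_i-C_i)$ eigenvalues of $C_i$ lie outside $[\mu,L]$. Moving them to the nearest endpoint preserves commutation. We may thus assume

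$$\mu I\preceq C_i\preceq LI,\qquad\sum_i\operatorname{rank}(A_i-C_i)\le2r.$$

Let $N_j^\circ$ and $H^\circ$ be built from the $C_i$ with the same $\xi_{ij}$. By Lemma 1, with probability at least $1-\beta/2$,

$$\tfrac45\bar C^{-1}\preceq H^\circ\preceq\tfrac{16}3\bar C^{-1}.\tag{9}$$

*Perturbation of $N_j$.* Put $\gamma=\beta/(4npJ)$. A given eigenvalue of $A_i/\rho_j+\xi_{ij}I$ lies within $\gamma$ of an integer with probability at most $2\gamma$. With probability at least $1-\beta/2$, this happens for none of these $npJ$ eigenvalues. Assume this event and (9).

Every matrix $A_i/\rho_j+(\xi_{ij}-u)I$ in (4) then has eigenvalues of modulus in $[\gamma,2K\kappa]$. Set

$$\eta=(16nK)^{-2KJ},\qquad q=\lceil\log_3(2nK/\eta)\rceil=O(\ell^3).$$

Applying Lemma 2 to the $nK$ projectors in $N_j$ gives

$$N_j=N_j^\circ+E_j+Z_j,\qquad\|E_j\|\le\eta,\qquad\operatorname{rank}Z_j\le w:=4rKq\log_2(4K\kappa/\gamma)=O(r\ell^5).$$

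Let $\tilde H$ be defined by (6) with $\tilde N_j=N_j^\circ+E_j$ in place of $N_j$.

*The small part.* Newton's interpolation formula gives $\varphi(z)=\sum_{l=0}^Kc_l\binom zl$. Here $|c_l|\le2^l$, since $c_l$ is an $l$th difference of values in $\{0,1\}$. The absolute values of the coefficients of $\binom zl$ sum to one, so those of $\varphi$ sum to at most $2^{K+1}$.

Consequently, $G_0$ is a polynomial in the noncommuting variables $N_1,\dots,N_J$ with degree at most $2KJ$ and absolute coefficient sum at most $2^{(2K+3)J+1}$. Both $N_j^\circ$ and $\tilde N_j$ have norm at most $2nK$. Telescoping each monomial yields

$$L\|\tilde H-H^\circ\|\le2^{(2K+3)J+1}\cdot2KJ\,(2nK)^{2KJ}\eta=KJ\,2^{-4KJ+3J+2}\le\tfrac12 .$$

Since $H^\circ\succeq I/L$, every $v$ satisfies

$$\tfrac12v^TH^\circ v\le v^T\tilde Hv\le\tfrac32v^TH^\circ v.\tag{10}$$

*The low-rank part.* We have $N_j^l-\tilde N_j^l=\sum_{a=0}^{l-1}N_j^aZ_j\tilde N_j^{l-1-a}$. The range of $\varphi(N_j)-\varphi(\tilde N_j)$ is therefore contained in $\sum_{a<K}N_j^a\operatorname{range}(Z_j)$, which has dimension at most $Kw$. Each step of (6) increases the rank of the difference by at most $2Kw$. Hence $\operatorname{rank}(H-\tilde H)\le2KJw$. Also, $\bar A^{-1}-\bar C^{-1}=\bar A^{-1}(\bar C-\bar A)\bar C^{-1}$ has rank at most $2r$.

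The common kernel of $H-\tilde H$ and $\bar A^{-1}-\bar C^{-1}$ thus has codimension at most $k=2KJw+2r=O(r\ell^7)$. For nonzero $v$ in this kernel, (9) and (10) give

$$\frac25\le\frac{v^THv}{v^T\bar A^{-1}v}\le8 .$$

By the Courant–Fischer theorem, at most $k$ eigenvalues of $H\bar A$ are below $2/5$, and at most $k$ are above $8$. ∎

## Appendix C. Proof of Corollary 1

All norms in this proof are $\|\cdot\|_{\bar B}$, in which $F$ is $\psi$-strongly convex and $\Psi$-smooth. Put $\sigma=\sqrt{\psi/\Psi}$ and $x_0=v_0=0$. Run Nesterov's method with errors $e_t$:

$$y_t=\frac{x_t+\sigma v_t}{1+\sigma},\qquad x_{t+1}=y_t-\frac1\Psi\bar B^{-1}\nabla F(y_t)+e_t,\qquad v_{t+1}=x_t+\frac{x_{t+1}-x_t}\sigma .$$

Let $\mathcal E_t=F(x_t)-F(x^*)+\frac\psi2\|v_t-x^*\|^2$. The standard potential inequality [23] states that a step with $e_t=0$, from any pair $(x_t,v_t)$, gives $\mathcal E_{t+1}\le(1-\sigma)\mathcal E_t$.

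By smoothness, $\sqrt{F-F(x^*)}$ is $\sqrt{\Psi/2}$-Lipschitz. The error $e_t$ also moves $v_{t+1}$ by $e_t/\sigma$. It therefore changes $\sqrt{\mathcal E_{t+1}}$ by at most $\sqrt\Psi\|e_t\|$.

Compute each step by Theorem 1 with accuracy $\sigma^4/64$, reusing the same $\xi_{ij}$. The exact step has norm at most $\|y_t-x^*\|\le\sqrt{2\mathcal E_t/\psi}$, so $\|e_t\|\le(\sigma^2/8)\sqrt{2\mathcal E_t/\psi}$. It follows that

$$\sqrt{\mathcal E_{t+1}}\le\big(1-\sigma/2+\sqrt2\,\sigma/8\big)\sqrt{\mathcal E_t}\le(1-\sigma/4)\sqrt{\mathcal E_t}.$$

Since $\mathcal E_0\le2(F(0)-F(x^*))$, it suffices to take $O(\sigma^{-1}\log(1/\varepsilon))$ steps. ∎

## Appendix D. Proof of Theorem 2

Call $k$ *active at node $i$* if $h_{ik}''$ is not constant, and let $n_k$ be the number of such nodes. The active lines $\mathbb Ru_k$ at node $i$ are exactly the ranges of the rank-one matrices of the form $\nabla^2f_i(x)-\nabla^2f_i(x')$. Indeed, each such difference is diagonal in the basis and supported on active indices, and moving along one active $u_k$ produces that line. So node $i$ can determine its active lines from $f_i$ alone.

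One node broadcasts a Gaussian vector $\omega$, and each node contributes the projection of $\omega$ onto the span of its active lines. The sum is $\sum_kn_k(u_k^T\omega)u_k$. Almost surely, each node can read off $n_k$ for each of its active lines.

Set $R=\|\nabla F(0)\|/\mu$, so that $\|x^*\|\le R\le\kappa\|x^*\|$. Starting from $x_0=0$, run

$$x_t=x_{t-1}-2^{-t}R\sum_{k:\,n_k>0}\operatorname{sign}\big(u_k^T\nabla F(x_{t-1})\big)\,u_k .$$

Each step takes two sums. The first computes the gradient. In the second, node $i$ contributes the terms for its active lines with weights $1/n_k$. These terms do not depend on the orientation of $u_k$.

By separability, $u_k^T\nabla F(x)$ has the sign of $u_k^T(x-x^*)$. Induction gives $|u_k^T(x_t-x^*)|\le2^{-t}R$ whenever $n_k>0$.

Now consider the Newton step $d=-\nabla^2F(x_t)^{-1}\nabla F(x_t)$. It eliminates the error in every coordinate with $n_k=0$, because $F$ is quadratic in that coordinate. It multiplies the other errors by at most $\kappa$. Thus

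$$\|x_t+d-x^*\|\le\kappa^2\sqrt p\,2^{-t}\|x^*\|.$$

For a suitable $t=O(\log(p\kappa/\varepsilon))$, this is at most $\frac12\sqrt{\varepsilon/\kappa}\,\|x^*\|$, and $\|d\|\le3\|x^*\|$.

The matrices $\nabla^2f_i(x_t)$ commute. Theorem 1 with accuracy $\varepsilon/(36\kappa^2)$ therefore computes $d$ to within $\frac12\sqrt{\varepsilon/\kappa}\,\|x^*\|$. The resulting point is within $\sqrt{\varepsilon/\kappa}\,\|x^*\|$ of $x^*$, so it is an $\varepsilon$-solution. Adding the costs of the two phases proves the bound. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** Choose two nodes at distance $D$ and label them 1 and 2. Start with $A_i=\mu I$ at every node. For $l=1,\dots,r$, add the link

$$\tfrac{L-\mu}2(e_l-e_{l+1})(e_l-e_{l+1})^T$$

to node 1 if $l$ is odd and to node 2 if $l$ is even, where $e_l$ is the $l$th coordinate vector. Assumption 1 holds and the defect is at most $r$. Set $b_1=n\mu e_1$ and all other $b_i=0$.

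Then $x^*=(I+c\Delta)^{-1}e_1$, where $\Delta$ is the Laplacian of the path on the first $r+1$ coordinates and $c=(\kappa-1)/(2n)\ge2r(r+1)$. The entries of $x^*$ are nonnegative and sum to one. Adding the equations with index greater than $l$ gives

$$c(x_l^*-x_{l+1}^*)=\sum_{k>l}x_k^*\in[0,1].$$

Hence the first $r+1$ entries all lie between $\frac1{2(r+1)}$ and $\frac3{2(r+1)}$. If $x$ vanishes on at least half of these coordinates, then

$$\|x-x^*\|_{\bar A}^2\ge\frac\mu{8(r+1)}\ge\frac{\mu x_1^*}{12}=\frac{\|x^*\|_{\bar A}^2}{12},$$

and $x$ is not a $1/100$-solution.

Only the holder of link $l$ can turn a vector supported on the first $l$ coordinates into one that is not. To do so it needs a vector whose $l$th coordinate is nonzero. Consecutive links are held at distance $D$. After $T$ exchanges, all available vectors are therefore supported on the first $2+\lfloor T/D\rfloor$ coordinates, so success requires $T>D(r-3)/2$. It also requires $T\ge D$, since $V_2(T)=\{0\}$ before then. Together these give $T\ge D(r+1)/6$.

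**Part (b).** Form $N$ disjoint groups of $h=\lfloor n/N\rfloor\ge n/(2N)$ nodes. For $s\in\{0,1\}^N$, consider the scalar instance in which group $l$ has curvature $\mu+(L-\mu)s_l$ and all remaining nodes have curvature $\mu$. Its average curvature is $\mu/g(s)$, where

$$g(s)=\Big(1+\frac{(\kappa-1)h}{n}\sum_ls_l\Big)^{-1}.$$

Thus $g(0)=1$, and $0<g(s)\le1/2$ for $s\ne0$.

We use the following lemma of Ehlich–Zeller and Rivlin–Cheney, as stated in [22]. If a real polynomial $Q$ satisfies $y_1\le Q(u)\le y_2$ for $u=0,\dots,N$, and $|Q'(z)|\ge c$ for some $z\in[0,N]$, then $\deg Q\ge\sqrt{cN/(c+y_2-y_1)}$.

Suppose that a polynomial $q$ of degree at most $k$ were within $1/8$ of $g$ on $\{0,1\}^N$. Averaging $q$ over the points of each Hamming weight gives a univariate $Q$ of degree at most $k$. Its values at $0,\dots,N$ lie in $[-1/8,9/8]$, and $Q(0)-Q(1)\ge1/4$. The lemma gives $k\ge\sqrt{N/6}$, a contradiction.

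By linear programming duality, there is a function $\zeta$ on $\{0,1\}^N$ with

$$\sum_s|\zeta(s)|\le1,\qquad\sum_s\zeta(s)g(s)>\tfrac18,\qquad\sum_s\zeta(s)q(s)=0\ \text{ whenever }\deg q\le k.$$

These polynomials form a space of dimension at most $(N+1)^k$. A basic optimal solution $\zeta$ therefore has at most $(N+1)^k+1\le p$ nonzero entries.

Take diagonal Hessians with one coordinate for each $s$ in the support of $\zeta$, using the curvatures above. Give every node the same vector $b$, with $b_s=\sqrt{|\zeta(s)|}$. Any unused coordinates have curvature $\mu$ and a zero entry in $b$.

Since $s_l^2=s_l$, closing a subspace under one $A_i$ raises the degree in $s$ by at most one. So every $x\in V_i(T)$ has the form $x_s=b_sq(s)/\mu$ with $\deg q\le T+1$, whereas $x_s^*=b_sg(s)/\mu$. If $T<k$, the Cauchy–Schwarz inequality gives

$$\mu\|x-x^*\|_{\bar A}^2\ge\sum_s|\zeta(s)|\,(g(s)-q(s))^2\ge\Big(\sum_s\zeta(s)(g(s)-q(s))\Big)^2>\frac1{64}.$$

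On the other hand, $\mu\|x^*\|_{\bar A}^2=\sum_s|\zeta(s)|g(s)\le1$. Hence $x$ is not a $1/100$-solution. ∎
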